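\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\usepackage{mdframed}

\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\est}{\mathrm{est}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\LL}{\mathcal{L}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{Frame}[1]{\begin{mdframed}[frametitle={#1},frametitlerule=true,
linewidth=1pt,nobreak=true,skipabove=\baselineskip,skipbelow=\baselineskip]}{\end{mdframed}}

\title{Distributed Clustering under Approximation Stability with Communication Sublinear in the Number of Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

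\begin{document}
\maketitle

\begin{abstract}
We study $k$-median clustering of $n$ points that are spread over $s$ machines and include $z$ outliers. Awasthi, Bakshi, Balcan, White and Woodruff gave an algorithm that recovers the optimal clustering up to error $O(\epsilon)$ with $\tO(sk+z)$ communication, provided the instance is $(1+\alpha,\epsilon)$-approximation stable and its clusters are not too small. When a constant fraction of the points are outliers, this is no better than sending the whole input.

We show that the term $z$ can be reduced under the same assumptions. Fix $\alpha>0$, and suppose that every optimal cluster has at least $m\ge 2(1+22/\alpha)\epsilon(n-z)$ points. We compute an $\epsilon$-close clustering with exactly $z$ outliers in polynomial time, using $\tO(sk+\min\{z,\,s(k+\lceil z/m\rceil)^{O(1+1/\alpha)}\})$ communication. For a constant fraction of outliers, the dependence on $n$ drops from linear to polylogarithmic. If $m$ is at least a constant times $(1+1/\alpha)^2\epsilon(n-z)$, the communication improves to $\tO(sk+\min\{z,\,sz/m\})$.

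We prove a matching $\Omega(sk+\min\{z,\,sz/m\})$ lower bound whenever $z$ exceeds a constant multiple of $sk+m$. We also show that the two regimes really differ. For small $\alpha$, the cluster size $\Theta(\epsilon(n-z)/\alpha^2)$ is the threshold for communication linear in $z/m$, and the exponent $O(1/\alpha)$ in the first bound is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

In many uses of clustering, an objective such as $k$-median is a means of finding an unknown target partition of the data. A constant-factor approximation to the objective need not resemble that partition. \emph{Approximation stability}, introduced by Balcan, Blum and Gupta~\cite{BBG}, asks that every $(1+\alpha)$-approximation agree with the target on all but an $\epsilon$ fraction of the points. Under this assumption an accurate clustering can be found in polynomial time, even for values of $\alpha$ at which approximation is NP-hard.

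Large datasets bring two further difficulties: they are stored on many machines, and they contain noise. For $s$ machines and $z$ outliers, Guha, Li and Zhang~\cite{GLZ} obtained constant-factor approximations with $\tO(sk+z)$ communication. Awasthi, Bakshi, Balcan, White and Woodruff~\cite[Theorem 5.1]{ABBWW} gave an algorithm with the same communication that finds an $O(\epsilon)$-close $k$-median clustering of an approximation stable instance. It runs in time $n^{O(1/\alpha)}$ and requires every optimal cluster to have size at least
\[
\max\Big\{2\Big(1+\frac{22}{\alpha}\Big)\epsilon(n-z),\ \Omega\Big(\frac{n-z}{sk}\Big)\Big\}.
\]
They also gave $\Omega(sk+z)$ lower bounds for stable instances, which suggests that one must pay for each outlier however well behaved the data is.

However, every instance behind their $\Omega(z)$ bounds has an optimal cluster with at most two points, whereas their algorithm assumes large clusters. We ask how much communication is needed when the cluster size is taken into account. We find that it is governed by the number of clusters that the outliers could imitate, which can be far smaller than the number of outliers.

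\subsection{Our contributions}

Let $N=n-z$, let $m$ be a given lower bound on the sizes of the optimal clusters, and put
\[
\gamma=1+1/\alpha,\qquad \kappa=k+\lceil z/m\rceil .
\]
Our algorithms are for $k$-median in an arbitrary metric. They run in time $n^{O(\gamma)}$ and use exactly $k$ centers and $z$ outliers. Their output costs at most $1+\alpha$ times the optimum, and so is $\epsilon$-close to it. As in~\cite{ABBWW}, one should think of $\alpha$ as a constant.

\begin{enumerate}
\item In Section~\ref{sec:distr} we show that if $m\ge 2(1+22/\alpha)\epsilon N$, then
\[
\tO\big(\gamma^3\,(sk+\min\{z,\ s\kappa^{O(\gamma)}\})\big)
\]
communication suffices. This uses only the first of the two size conditions of~\cite{ABBWW}. If $z=O(N)$ then $\kappa=O(1/\epsilon)$, and the bound is $s\,\epsilon^{-O(\gamma)}$ up to logarithmic factors. The previous bound is linear in $n$ when $z=\Theta(N)$.

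\item In the same section we show that if $m\ge 1100\gamma^2\epsilon N$, then
\[
\tO\big(\gamma^3\,(sk+\min\{z,\ sz/m\})\big)
\]
communication suffices. For clusters of size $\Omega(N/k)$ and $z=O(N)$ this is $\tO(\gamma^3sk)$, the same as our bound without outliers.

\item In Section~\ref{sec:lower} we prove a lower bound of $\Omega(sk+\min\{z,sz/m\})$ bits, for all $\alpha$ and all $\epsilon\le m/(2N)$, once $z$ exceeds a constant multiple of $sk+m$. In this range the second algorithm is optimal for fixed $\alpha$, up to logarithmic factors and the encoding length of a point.

\item We also prove that, for small $\alpha$, the gap between our two upper bounds is inherent. With $m\ge \epsilon N/(800\alpha^2)$, two machines may need $\Omega((z/m)^2)$ bits. Under the size condition of the first result they may need $\kappa^{\Omega(1/\alpha)}$ bits.
\end{enumerate}

We have not optimized the constants, the factor $\gamma^3$ or the number of rounds, and we do not give algorithms for $k$-means.

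\subsection{Related Work}

Charikar et al.~\cite{CKMN} introduced $k$-median with outliers. Chen, Sadeqi Azer and Zhang~\cite{CAZ} adapted the successive sampling of Mettu and Plaxton~\cite{MP} to its distributed version. Guo and Li~\cite{GL} obtained communication independent of $z$ by discarding a constant fraction more than $z$ points. Approximation stability says nothing about such solutions, and Theorem~\ref{thm:lb1} shows that some dependence on $z$ is unavoidable if the partition is to be recovered. Without outliers, Cohen-Addad et al.~\cite{CWWZ} give communication-optimal constructions of Euclidean coresets.

Coresets that respect the outlier budget have size $\Omega(z)$ in the worst case~\cite{HJLW}; see~\cite{HLW} for nearly tight Euclidean bounds. Fang, Huang and Yang~\cite{FHY} remove this term for the geometric median when the inliers sufficiently outnumber the outliers, and for $k$ centers under further structural assumptions. Lower bounds on cluster sizes also appear in the sampling and outlier-removal algorithms of~\cite{HLD,JZ}. These papers bound the cost and assume that each cluster has size comparable to $z$ or larger. We allow $z$ to be much larger than $m$.

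Several of our tools come from earlier work. The use of a critical distance and of cluster cores is from~\cite{BBG}, and guessing the centers of a few expensive clusters is from Awasthi, Blum and Sheffet~\cite{ABS}. The idea that only $O(1/\alpha)$ groups of outliers can look like cheap clusters, so that the ambiguity can be resolved by enumeration, is from~\cite{ABBWW}. We use successive sampling~\cite{MP,CAZ} and Indyk's method of comparing $1$-medians on a sample~\cite{Indyk}. Our cost estimator combines the threshold formula for the robust cost used in~\cite{GL} with importance sampling relative to a rough solution, as in~\cite{FL}. The new step there is a rule for deciding which sampled points to transmit. Our first lower bound uses symmetrization~\cite{PVZ}. It has the same form as the bound of Woodruff and Zhang~\cite{WZ} for finding a most frequent element, and we prove it under the uniqueness promise that stability requires.

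\section{Preliminaries}\label{sec:prelim}

The input is a multiset $V$ of $n$ points from a metric space known to all parties. Distances $d(u,v)$ are integers between $0$ and $\Delta$. Copies of one location count as different points. We write $B(v,r)=\{u\in V: d(u,v)\le r\}$ and $\cost(A,c)=\sum_{v\in A}d(v,c)$.

A \emph{clustering} consists of $k$ disjoint subsets of $V$ of total size $N=n-z$, each containing a designated center. These $N$ points are \emph{retained}, and the cost is the sum of their distances to their centers. We fix an optimal clustering $C_1,\dots,C_k$ with centers $S^*=\{c_1,\dots,c_k\}$ and cost $\OPT$. Its \emph{inliers} are $I=\bigcup_i C_i$, and its \emph{outliers} are $Z=V\setminus I$. A clustering $C'_1,\dots,C'_k$ is \emph{$\delta$-close} to it if $\min_\sigma\sum_i|C_i\setminus C'_{\sigma(i)}|<\delta N$, where $\sigma$ ranges over permutations.

\begin{definition}[approximation stability \cite{BBG,ABBWW}]
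An instance is \emph{$(1+\alpha,\epsilon)$-approximation stable} if every clustering of cost at most $(1+\alpha)\OPT$ is $\epsilon$-close to the optimal one.
\end{definition}

Rounding $\epsilon$ up to a multiple of $1/N$ does not change the meaning of $\epsilon$-close, and we take $E=\epsilon N$ to be a positive integer throughout. The algorithms know $\alpha$, $\epsilon$ and an integer $m\le\min_i|C_i|$. We use two size conditions, of which the second implies the first:
\begin{align}
m&\ge 2(1+22/\alpha)E, \tag{H1}\label{H1}\\
m&\ge \mu:=1100\gamma^2E. \tag{H2}\label{H2}
\end{align}
Note that $1+\alpha=\alpha\gamma$, and that \eqref{H1} gives $\mu\le 550\gamma m$.

For $S\subseteq V$ with $1\le|S|\le k$, let $\val(S)$ be the sum of the $N$ smallest values of $d(v,S)$. To form the clustering \emph{induced} by $S$, pad $S$ to $k$ points, put each center in its own cluster, and assign the $N-k$ other points nearest to $S$ to their nearest centers. Its cost is at most $\val(S)$.

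We work in the \emph{coordinator model}. The points are divided arbitrarily among $s$ machines, each with a two-way channel to a coordinator that has no input. A machine speaks only when addressed. At the end each machine labels each of its points with a cluster index or as an outlier. Upper bounds count words, where a word holds one point or $O(\log(n\Delta))$ bits. Lower bounds count bits, and use points with logarithmic encoding length. The notation $\tO$ hides powers of $\log(n\Delta)$, running times omit factors polynomial in $s$ and $\log\Delta$, and ``with high probability'' means with probability $1-(n\Delta)^{-c}$ for any desired constant $c$.

We use the following routine operations freely. The points receive distinct identifiers in $[n]$ using $O(s)$ words. If each machine knows its part of a set, the coordinator can draw $h$ independent uniform samples from the set with $O(s+h)$ words. If $S$ is known to all machines, binary search on pairs (distance, identifier) marks the $j$ points nearest to $S$ with $\tO(s)$ words. So $\val(S)$ and the induced clustering can be computed exactly with $\tO(sk)$ words.

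\section{The Structure of Approximation Stability with Outliers}\label{sec:struct}

In this section we reduce the problem to a choice among few sets of centers. We assume that the instance is $(1+\alpha,\epsilon)$-approximation stable, that \eqref{H1} holds, that $\OPT>0$, and that we have a guess $\Lambda\in[\OPT,1.1\,\OPT]$. Put
\[
\lambda=\frac{\alpha\OPT}{E},\qquad \rho=\frac{\alpha\Lambda}{22E},\qquad \rho'=\frac{\rho}{4\gamma},\qquad \theta=E\rho,\qquad \eta=\frac1{100\gamma}.
\]
Then
\begin{equation}\label{eq:basic}
\lambda\ge20\rho,\qquad \frac{\alpha\OPT}{22}\le\theta\le\frac{\alpha\OPT}{20},\qquad \frac{\OPT}{\rho}\le\frac{22E}{\alpha}\le\frac m2-E .
\end{equation}

\begin{definition}[nets, refined centers and scores]
A point $v$ is \emph{dense} if $|B(v,2\rho)|\ge m/2$. A \emph{net} is a set $T$ of dense points at pairwise distances greater than $16\rho$. It has at most one point within $3\rho$ of $c_i$. If there is one, we call it $t_i$ and say that cluster $i$ is \emph{found}. The other points of $T$ are \emph{decoys}. The net is \emph{complete} if all $k$ clusters are found.

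For $t\in T$ let $Q_t=B(t,4\rho)$. A \emph{refined center} of $t$ is a point $f_t\in Q_t$ with $\cost(Q_t,f_t)\le(1+\eta)\min_{c\in Q_t}\cost(Q_t,c)$. We write $Q_i,f_i$ when $t=t_i$. A \emph{score} of $t$ is the largest size of a set $A\subseteq V$ with $\sum_{v\in A}\tilde d_v\le\theta$, where the $\tilde d_v$ are any fixed numbers with $d(v,f_t)\le\tilde d_v\le2d(v,f_t)$.
\end{definition}

\begin{theorem}[structure]\label{thm:struct}
Let $T$ be a complete net with refined centers and scores, and let $T_0$ consist of $k$ points of $T$ with the highest scores.
\begin{enumerate}
\item $|T|\le k+3z/m$.
\item At most $308\gamma$ of the points $t_1,\dots,t_k$ lie outside $T_0$.
\item There are at most $550\gamma$ indices $i$ with $d(f_i,c_i)>\rho'$, and none if \eqref{H2} holds. Let $S^\circ$ consist of $c_i$ for these indices and $f_i$ for the others. Then $\val(S^\circ)\le(1+\alpha/3)\OPT$.
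\end{enumerate}
\end{theorem}

The first part holds because each decoy uses up $\Omega(m)$ outliers. The second says that ranking by score nearly separates the clusters from the decoys. The third explains the role of \eqref{H2}: under it, each center can be optimized without knowing which other centers will be chosen. We begin with a form of the standard consequences of stability~\cite{BBG,ABBWW}.

\begin{lemma}\label{lem:stab}
\begin{enumerate}
\item[(a)] If $S\subseteq Y\subseteq V$, $|S|=k$, $|Y|=N$ and $|Y\cap Z|\ge E$, then $\sum_{v\in Y}d(v,S)>(1+\alpha)\OPT$.
\item[(b)] If $W$ is a set of $E$ outliers and $W'$ is a set of $E$ inliers, then $\sum_{v\in W}d(v,S^*)>\sum_{v\in W'}d(v,S^*)+E\lambda$. In particular, fewer than $E$ outliers are within $\lambda$ of $S^*$.
\item[(c)] In total over all $i$, fewer than $E$ points $v\in C_i\setminus\{c_i\}$ satisfy $d(v,c_j)\le d(v,c_i)+\lambda$ for some $j\ne i$. In particular, $d(c_i,c_j)>\lambda$ for $i\ne j$.
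\end{enumerate}
\end{lemma}

\begin{proof}
(a) A clustering that retains $Y$ discards at least $E$ inliers, so it is not $\epsilon$-close.

(b) There are at least $m-1\ge E$ inliers that are not centers. Let $W''$ be the $E$ farthest from $S^*$. They cost at least as much as $W'$. Apply (a) to $S^*$ and $(I\setminus W'')\cup W$.

(c) Otherwise move $E$ such points to the corresponding clusters $C_j$. The cost grows by at most $E\lambda=\alpha\OPT$. The identity matching has $E$ errors, and every other matching has at least $2m-E\ge E$. This contradicts stability. If $d(c_i,c_j)\le\lambda$, then all of the at least $E$ points of $C_i\setminus\{c_i\}$ satisfy the inequality.
\end{proof}

The \emph{core} of cluster $i$ is $G_i=C_i\cap B(c_i,\rho)$.

\begin{lemma}\label{lem:dense}
At most $m/2-E$ inliers lie outside the cores. We have $|G_i|\ge|C_i|/2$, and all core points are dense. In any net $T$ there are at most $3z/m$ decoys, each at distance more than $18\rho$ from $S^*$. If cluster $i$ is found then $G_i\subseteq Q_i$. Otherwise every point of $G_i$ is at distance more than $16\rho$ from $T$.
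\end{lemma}

\begin{proof}
The first two sentences follow from Markov's inequality and \eqref{eq:basic}. Let $t$ be a decoy. The ball $B(t,2\rho)$ contains no core point, since $d(t,S^*)>3\rho$. It therefore contains at least $E$ outliers. By Lemma~\ref{lem:stab}(b), one of them is farther than $20\rho$ from $S^*$, so $d(t,S^*)>18\rho$. It follows that the ball has at most $\OPT/(16\rho)\le m/32$ inliers, and hence at least $m/3$ outliers. These balls are disjoint for different decoys, which bounds their number.

If $i$ is found, the triangle inequality gives $G_i\subseteq Q_i$. If not, a point of $G_i$ is farther than $17\rho$ from each decoy, and farther than $20\rho-\rho-3\rho$ from each $t_j$.
\end{proof}

For a found cluster let $w_i=\cost(C_i\cup Q_i,c_i)$. Call it \emph{loose} if $6w_i/|C_i|>\rho'/2$.

\begin{lemma}\label{lem:refine}
For any net with refined centers, with $i$ ranging over the found clusters:
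\begin{enumerate}
\item[(a)] $\sum_i|C_i\triangle Q_i|\le\OPT/\rho+E$ and $\sum_iw_i\le(1+\alpha)\OPT$;
\item[(b)] $d(f_i,c_i)\le6w_i/|C_i|$ and $\cost(C_i,f_i)\le7w_i$;
\item[(c)] the loose clusters have fewer than $\mu$ points in total.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $G_i\subseteq Q_i\subseteq B(c_i,7\rho)$, and the optimal centers are more than $20\rho$ apart. So the sets $Q_i$ are disjoint, and every inlier in $Q_i$ belongs to $C_i$. By Lemma~\ref{lem:stab}(b) these sets contain fewer than $E$ outliers altogether. This gives the first bound, and also $\sum_iw_i\le\OPT+7\theta\le(1+\alpha)\OPT$.

(b) Since $c_i\in Q_i$, we have $|Q_i|\,d(f_i,c_i)\le\cost(Q_i,f_i)+\cost(Q_i,c_i)\le3w_i$. Now use $|Q_i|\ge|C_i|/2$, and then $\cost(C_i,f_i)\le w_i+|C_i|\,d(f_i,c_i)$.

(c) Their total size is at most $12\sum_iw_i/\rho'\le48\alpha\gamma^2\OPT/\rho\le1056\gamma^2E$.
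\end{proof}

The next lemma is a version of \cite[Lemma 3.3]{ABBWW} and uses the same exchange. We replace the smallest cluster by one decoy and make up any shortage of points from a second decoy. The proof below includes the case in which different decoys overlap the same inliers. Number the clusters so that $C_1$ is smallest, and let $M=|C_1|$.

\begin{lemma}\label{lem:decoy}
At most $3\gamma$ decoys have score at least $M$.
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_q$ be the refined centers of these decoys, and assume $q\ge2$. They are more than $8\rho$ from each other and more than $14\rho$ from $S^*$. Let $A_j\ni p_j$ be a set of $M$ points nearest to $p_j$, so that $\cost(A_j,p_j)\le\theta$. Put $H_j=A_j\cap(I\setminus C_1)$ and $h_j=|H_j|$.

At most $\theta/(4\rho)\le m/8$ points of $A_j$ lie outside $B(p_j,4\rho)$. That ball contains at most $\OPT/(10\rho)\le m/20$ inliers. For $l\ne j$ it is disjoint from $B(p_l,4\rho)$, so it contains at most $m/8$ points of $A_l$. Consequently
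\[
h_j<m/2\qquad\text{and}\qquad|(A_j\cap Z)\setminus A_l|\ge m/2\quad(l\ne j).
\]
For $l\ne j$, let $S_l=\{p_l,c_2,\dots,c_k\}$. Let $Y$ consist of $(I\setminus C_1)\cup A_l$ and $h_l$ points of $(A_j\cap Z)\setminus A_l$. Then $|Y|=N$, $S_l\subseteq Y$ and $|Y\cap Z|\ge m/2\ge E$. Also $\sum_{v\in Y}d(v,S_l)\le\OPT+2\theta+h_l\,d(p_j,S_l)$. Lemma~\ref{lem:stab}(a) gives
\begin{equation}\label{eq:swap}
h_l\,d(p_j,S_l)>0.9\,\alpha\OPT\qquad\text{for all }l\ne j.
\end{equation}
In particular all $h_j$ are positive. Let $H_j'=H_j\cap B(p_j,2\theta/h_j)$, which has at least $h_j/2$ points.

Suppose that $H'_j$ meets $H'_l$, where $j\ne l$ and $h_l\le h_j$. Then $h_l\,d(p_j,p_l)\le4\theta\le0.2\,\alpha\OPT$, contrary to \eqref{eq:swap}. So the sets $H'_j$ are disjoint. Choose $l$ with $h_l$ smallest. For some $j\ne l$, the points of $H_j'$ contribute at most $\OPT/(q-1)$ to the optimal cost. One of them is then within $2\OPT/((q-1)h_j)$ of $\{c_2,\dots,c_k\}$. Hence $h_l\,d(p_j,S_l)\le2\theta+2\OPT/(q-1)$. By \eqref{eq:swap}, $q<1+2.5/\alpha\le3\gamma$.
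\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Part 1 is in Lemma~\ref{lem:dense}.

For part 2, if $14w_i\le\theta$ then $t_i$ has score at least $|C_i|\ge M$, by Lemma~\ref{lem:refine}(b). The number of other indices is at most $14(1+\alpha)\OPT/\theta\le308\gamma$. If some point of $T_0$ has score below $M$, then $T_0$ contains every point of score at least $M$, and we are done. Otherwise $T_0$ has at most $3\gamma$ decoys by Lemma~\ref{lem:decoy}, so it misses at most $3\gamma$ of the $t_i$.

For part 3, an index with $d(f_i,c_i)>\rho'$ is loose. There are fewer than $\mu/m$ loose clusters, and this ratio is at most $550\gamma$ under \eqref{H1} and at most $1$ under \eqref{H2}. For every other index,
\[
\cost(C_i,f_i)-\cost(C_i,c_i)\le\cost(Q_i,f_i)-\cost(Q_i,c_i)+\rho'|C_i\triangle Q_i|\le\eta w_i+\rho'|C_i\triangle Q_i|.
\]
Summing and using Lemma~\ref{lem:refine}(a),
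\[
\val(S^\circ)-\OPT\le\eta(1+\alpha)\OPT+\frac{\OPT+\theta}{4\gamma}\le\Big(\frac\alpha{100}+\frac\alpha4\Big)\OPT.\qedhere
\]
\end{proof}

\section{Distributed Subroutines}\label{sec:sub}

To use Theorem~\ref{thm:struct} we must find a net, refine its points, and select a good set of centers from a list. The first task is done by successive sampling.

\begin{Frame}{Algorithm 1: Finding a Net}
\texttt{Input}: Distributed points $V$, radius $\rho$, size bound $m$, budget $h$.

Start with $T=\emptyset$ and $U=V$. Repeat $\lceil\log_2n\rceil+1$ times, stopping if $U=\emptyset$:
\begin{enumerate}
\item Draw $\Theta(h\log(n\Delta))$ uniform samples from $U$ and send them to all machines. For each sample $v$, the machines report their shares of $|B(v,2\rho)|$.
\item Scan the samples, adding $v$ to $T$ if it is dense and $d(v,T)>16\rho$.
\item Announce the new points of $T$, and set $U=\{v\in V:d(v,T)>4\rho\}$.
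\end{enumerate}
\texttt{Output}: The net $T$ and the set $U$.
\end{Frame}

\begin{lemma}\label{lem:net}
Algorithm 1 uses $\tO(sh)$ words and returns a net of size $\tO(h)$. Under the assumptions of Section~\ref{sec:struct}, the following hold with high probability. If $h=\kappa$, the net is complete. If $h=k$, the cores of the clusters not found lie in $U$ and have at most $z+m$ points in total, and $|U|\le2(z+m)$.
\end{lemma}

\begin{proof}
The bounds on communication and size are immediate. At the start of an iteration, let $W$ be the total size of the cores of the clusters not yet found. By Lemma~\ref{lem:dense}, these cores lie in $U$, the other cores are disjoint from $U$, and $|U|\le W+z+m$. By the same lemma, cluster $i$ is found by the end of the iteration if any sample lies in $G_i$.

Consider a remaining core with $|G_i|\ge W/(2k)$. Since $|G_i|\ge m/2$, we have $|U|/|G_i|\le2k+2(z+m)/m\le4\kappa$. If $W>z+m$ we also have $|U|/|G_i|\le4k$. So if $h=\kappa$, or if $h=k$ and $W>z+m$, all such cores are hit with high probability. The other cores have total size at most $W/2$. Thus $W$ halves in each iteration until it is $0$, or at most $z+m$, respectively.
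\end{proof}

The second task uses Indyk's argument~\cite{Indyk}, which we repeat for completeness.

\begin{lemma}\label{lem:median}
Suppose each machine knows its parts of nonempty sets $Q,A\subseteq V$. With $\tO(s/\eta^2)$ words the coordinator can find, with high probability, a point $c\in A$ with $\cost(Q,c)\le(1+\eta)\min_{a\in A}\cost(Q,a)$.
\end{lemma}

\begin{proof}
Send $h=\Theta(\eta^{-2}\log(n\Delta))$ uniform samples of $Q$ to all machines. Each returns its point of $A$ with the least total distance to the samples, and the coordinator keeps the best of these. Let $a$ be optimal and let $\cost(Q,c)>(1+\eta)\cost(Q,a)$. For uniform $v\in Q$, the variable $d(v,c)-d(v,a)$ has absolute value at most $d(a,c)$. Its mean is at least $\eta\,d(a,c)/3$, because $|Q|\,d(a,c)\le\cost(Q,a)+\cost(Q,c)$. By Hoeffding's inequality, $c$ does as well as $a$ on the sample with probability at most $e^{-h\eta^2/18}$. Take a union bound over $c$.
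\end{proof}

The third task is the delicate one. The list has $n^{O(\gamma)}$ entries, so we cannot evaluate them one at a time. A plain sample does not work either, since miscounting a single point may force a very distant outlier into the solution. We instead keep exact counts for a rounded instance, and sample only to correct the rounding error. The outliers can make this sample very large. However, the points retained by a good solution contribute few samples, and these are the samples nearest to its centers. It therefore suffices to transmit a short initial segment of the sample for each possible center. Omitting the rest can only increase the estimated cost of other solutions.

\begin{lemma}[selection]\label{lem:select}
Let $P\subseteq V$ be known to all parties. Let $V_0\subseteq V$ be a set of points that have been sent to the coordinator, with $V_0=V$ if $P=\emptyset$. Let $\Gamma>0$ and $0<\xi\le1$. Suppose the coordinator holds a list $\LL$ of $k$-subsets of $P\cup V_0$, containing a set $S^\circ$ with $\val(S^\circ)\le\Gamma$. Suppose also that
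\[
\text{(i) every set in $\LL$ is contained in $P$,}\qquad\text{or}\qquad\text{(ii) }\textstyle\sum_{v\notin V_0}d(v,P)\le\Gamma .
\]
Then with $\tO(s|P|\xi^{-2}\log(2|\LL|))$ words the coordinator can find, with high probability, a set $S\in\LL$ with $\val(S)\le\val(S^\circ)+\xi\Gamma$. The time is polynomial in $n$, $|\LL|$ and $1/\xi$.
\end{lemma}

\begin{proof}
Put $\zeta=\xi/12$, and take an integer $K=\Theta(\zeta^{-2}\log(n\Delta|\LL|))$. For $v\notin V_0$, let $\pi(v)$ be a nearest point of $P$, and let $r_v$ be $d(v,P)$ rounded up to a power of two, with $0$ left unchanged. For $v\in V_0$ let $\pi(v)=v$ and $r_v=0$.

Each machine reports, for its points outside $V_0$, how often each pair $(\pi(v),r_v)$ occurs. It also samples each point independently with probability $q_v=\min\{1,Kr_v/\Gamma\}$. For every $p\in P$ it orders its sampled points by distance to $p$, breaking ties by identifier, and sends the first $4K$. This takes $O(s|P|(K+\log\Delta))$ words. Let $J$ be the set of sampled points, and $J'\subseteq J$ the set received.

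Write $x_+=\max\{x,0\}$. For every $S$,
\[
\val(S)=\max_{R\ge0}\Big[RN-\sum_{v\in V}(R-d(v,S))_+\Big].
\]
Indeed, keeping only the $N$ points nearest to $S$ shows that the bracket is at most $\val(S)$. Equality holds when $R$ is the $N$-th smallest distance, which we call $R_S$. Define
\[
u_v(S)=r_v+d(\pi(v),S),\qquad g_v(S,R)=(R-d(v,S))_+-(R-u_v(S))_+ .
\]
Since $d(v,S)\le u_v(S)\le d(v,S)+2r_v$, we have $0\le g_v(S,R)\le2r_v$. Moreover $g_v(S,R)=0$ if $d(v,S)\ge R$. The coordinator returns a set in $\LL$ that minimizes
\[
\est(S)=\max_{R\ge0}\Big[RN-\sum_{v\in V}(R-u_v(S))_+-\sum_{v\in J'}\frac{g_v(S,R)}{q_v}\Big].
\]
It can compute this maximum, since the bracket is a known piecewise linear function of $R$ with at most $2n$ breakpoints and final slope $N-n\le0$.

We use Bernstein's inequality in the following form. Fix $S$, $R$ and $Y\subseteq V$, and suppose $\sum_{v\in Y}g_v\le4\Gamma'$ with $\Gamma'\ge\Gamma$. Every term $g_v/q_v$ with $0<q_v<1$ is at most $2\Gamma/K$. Hence
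\begin{equation}\label{eq:conc}
\Pr\Big[\,\Big|\sum_{v\in Y\cap J}\frac{g_v}{q_v}-\sum_{v\in Y}g_v\Big|>4\zeta\Gamma'\Big]\le2e^{-2\zeta^2K/3}.
\end{equation}

\emph{No set is underestimated by much.} Fix $S\in\LL$ and take $R=R_S$. Fewer than $N$ points have $d(v,S)<R_S$. So $\sum_vg_v$ is at most $4\val(S)$ in case (i), and at most $4\Gamma$ in case (ii). Apply \eqref{eq:conc} with $Y=V$, and use $J'\subseteq J$ and $g_v\ge0$. With high probability, for all $S\in\LL$,
\begin{equation}\label{eq:low}
\est(S)\ge\val(S)-4\zeta\max\{\val(S),\Gamma\}.
\end{equation}

\emph{The set $S^\circ$ is not overestimated by much.} Let $Y$ be the first $N$ points in order of distance to $S^\circ$, with ties broken by identifier. In both cases $\sum_{v\in Y}r_v\le2\Gamma$. We claim that $Y\cap J\subseteq J'$ with high probability. In case (ii), $\mathbb E|J|\le2K$, so with high probability $|J|\le4K$ and $J'=J$. In case (i), similarly, $|Y\cap J|\le4K$ with high probability. Let $v\in Y\cap J$, and let $p\in S^\circ\subseteq P$ be nearest to $v$. Any point that precedes $v$ in the order for $p$ also precedes it in the order for $S^\circ$, and so lies in $Y$. Thus $v$ is among the first $4K$ samples for $p$ on its machine. This proves the claim.

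Restrict both sums in $\est(S^\circ)$ to $Y$, which can only increase it. This gives
\[
\est(S^\circ)\le\val(S^\circ)+\max_{R\ge0}\Big[\sum_{v\in Y}g_v(S^\circ,R)-\sum_{v\in Y\cap J}\frac{g_v(S^\circ,R)}{q_v}\Big].
\]
The last bracket is piecewise linear, zero at $R=0$ and eventually constant. Its breakpoints lie among $2n$ values that do not depend on the sample. Applying \eqref{eq:conc} at each of them yields $\est(S^\circ)\le\val(S^\circ)+4\zeta\Gamma$ with high probability.

The returned set $S$ has $\est(S)\le\est(S^\circ)\le4\Gamma/3$. By \eqref{eq:low} this forces $\val(S)\le2\Gamma$. Using \eqref{eq:low} once more, $\val(S)\le\val(S^\circ)+12\zeta\Gamma$.
\end{proof}

\section{Distributed Approximation Stability with Outliers}\label{sec:distr}

We now prove our main theorem. Recall that $\gamma=1+1/\alpha$ and $\kappa=k+\lceil z/m\rceil$.

\begin{theorem}[distributed clustering]\label{thm:main}
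Consider a $(1+\alpha,\epsilon)$-approximation stable instance of $k$-median with $z$ outliers whose optimal clusters each have at least $m$ points. In each of the following cases, a protocol running in time $n^{O(\gamma)}$ outputs, with high probability, a clustering of cost at most $(1+\alpha)\OPT$. This clustering is $\epsilon$-close to the optimal one.
\begin{enumerate}
\item If $m\ge2(1+22/\alpha)\epsilon(n-z)$, the communication is $\tO\big(\gamma^3(sk+\min\{z,\,s\kappa^{O(\gamma)}\})\big)$.
\item If $m\ge1100\gamma^2\epsilon(n-z)$, the communication is $\tO\big(\gamma^3(sk+\min\{z,\,sz/m\})\big)$.
\end{enumerate}
\end{theorem}

We use three procedures, and choose the cheapest one that applies. Two of them, the variants of Algorithm 2, make a complete net public. Under \eqref{H2} the refined centers are already accurate, and one call to the selection lemma finishes the job. Under \eqref{H1} the best center of a cluster may depend on which other clusters are chosen, so we recompute the centers for each plausible choice. When $\kappa$ is too large for either variant, Algorithm 3 makes only $\tO(k)$ net points public. It sends the points that they serve poorly to the coordinator.

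\begin{Frame}{Algorithm 2: Clustering with a Public Net}
\texttt{Input}: Distributed points $V$, size bound $m$, guess $\Lambda$.
\begin{enumerate}
\item Run Algorithm 1 with $h=\kappa$ to obtain $T$.
\item For each $t\in T$, compute $f_t$ by Lemma~\ref{lem:median} and announce it. Each machine sends a histogram of its distances to $f_t$, with positive distances rounded up to powers of two. Compute a score of $t$ from the histograms.
\item Let $T_0$ be the $k$ points with the highest scores. Let $\mathcal T$ be the family of $k$-subsets of $T$ with at most $308\gamma$ points outside $T_0$.
\item \emph{Variant A.} Apply Lemma~\ref{lem:select} with $P=\{f_t:t\in T\}$, $V_0=\emptyset$, $\Gamma=7(1+\alpha)\Lambda$, $\xi=1/(20\gamma)$, and the list of all sets $\{f_t:t\in T'\}$ for $T'\in\mathcal T$.

\emph{Variant B.} For each $T'\in\mathcal T$, form the clustering induced by $T'$. Find a new center for each of its clusters by Lemma~\ref{lem:median} with $A=V$. Compute $\val$ of the new centers exactly, and keep the best set.
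\end{enumerate}
\texttt{Output}: The selected set of centers.
\end{Frame}

In the next two lemmas we keep the assumptions of Section~\ref{sec:struct}, and condition on the success of all subroutines.

\begin{lemma}\label{lem:alg2}
Variant A uses $\tO(\gamma^3s\kappa)$ words. Under \eqref{H2}, it outputs a set $S$ with $\val(S)\le(1+\alpha)\OPT$. Variant B uses $\tO(\gamma^2s(\kappa+k|\mathcal T|))$ words and has the same guarantee under \eqref{H1}.
\end{lemma}

\begin{proof}
The net is complete by Lemma~\ref{lem:net}. By Theorem~\ref{thm:struct}, $|T|\le3\kappa$ and $\{t_1,\dots,t_k\}\in\mathcal T$. Since $\log|\mathcal T|=O(\gamma\log n)$, the communication bounds follow from Section~\ref{sec:sub}.

Under \eqref{H2} we have $S^\circ=\{f_1,\dots,f_k\}$, which is on the list of Variant A. Case (i) of Lemma~\ref{lem:select} applies, and gives
\begin{equation}\label{eq:final}
\val(S)\le(1+\alpha/3)\OPT+\xi\Gamma\le(1+\alpha/3+0.385\alpha)\OPT\le(1+\alpha)\OPT.
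\end{equation}

For Variant B, let $D_1,\dots,D_k$ be the clustering induced by $\{t_1,\dots,t_k\}$. If $v\in C_i\cap D_j$ with $j\ne i$, then $d(v,c_j)\le d(v,c_i)+6\rho$. By Lemma~\ref{lem:stab}(c), such a point is not a center, and there are fewer than $E$ of them. Next, pair the retained outliers with the discarded inliers. If $w\in D_j$ is paired with $v\in C_i$, then $d(w,t_j)\le d(v,t_i)$, so $d(w,c_j)\le d(v,c_i)+6\rho$. By Lemma~\ref{lem:stab}(b) there are fewer than $E$ pairs. Therefore
\[
\sum_i\cost(D_i,c_i)\le\OPT+12E\rho\le(1+0.6\alpha)\OPT .
\]
The new centers lose at most a factor $1+\eta$, which adds at most $\alpha\OPT/100$.
\end{proof}

\begin{Frame}{Algorithm 3: Clustering with a Partly Public Net}
\texttt{Input}: Distributed points $V$, size bound $m$, guess $\Lambda$.
\begin{enumerate}
\item Run Algorithm 1 with $h=k$ to obtain $T$ and $U$. Compute refined centers and scores as in step 2 of Algorithm 2. Let $P$ be the set of these refined centers.
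\item Let $z'=\min\{n,\,3z+2m+2\lceil\mu\rceil\}$. Let $V_0$ be the union of $U$ and the $z'$ points farthest from $P$. Send $V_0$ to the coordinator. For each $p\in P$, also send the number of points outside $V_0$ whose nearest point in $P$ is $p$.
\item The coordinator scans $U$, adding $v$ to $T$ if $|B(v,2\rho)\cap U|\ge m/2$ and $d(v,T)>16\rho$. It computes refined centers and scores of the new net points by itself, as described below.
\item Let $T_0$ be the $k$ points with the highest scores. Let $\LL$ be the list of $k$-subsets of $P\cup V_0$ with at most $858\gamma$ points outside $\{f_t:t\in T_0\}$.
\item Apply Lemma~\ref{lem:select} with $\Gamma=7(1+\alpha)\Lambda$ and $\xi=1/(20\gamma)$.
\end{enumerate}
\texttt{Output}: The selected set of centers.
\end{Frame}

\begin{lemma}\label{lem:alg3}
Under \eqref{H1}, Algorithm 3 uses $\tO(\gamma^3sk+z+\gamma m)$ words and outputs a set $S$ with $\val(S)\le(1+\alpha)\OPT$.
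\end{lemma}

\begin{proof}
We have $|P|=\tO(k)$, $|V_0|=O(z+\gamma m)$ and $|\LL|=n^{O(\gamma)}$. This gives the communication bound.

We first show that the points outside $V_0$ are close to $P$. Call $v\in C_i$ \emph{tight} if cluster $i$ is found in step 1, is not loose, and $d(v,c_i)\le\rho'/2$. By Lemma~\ref{lem:refine}, each tight point is within $\rho'$ of $P$, and the distances of the tight points to $P$ sum to at most $7(1+\alpha)\OPT\le\Gamma$. The remaining points are of four kinds. There are $z$ outliers. At most $2(z+m)$ points are in clusters not found, by Lemma~\ref{lem:net} and $|C_i|\le2|G_i|$. At most $\mu$ are in loose clusters. Finally, at most $2\OPT/\rho'\le176\gamma E/\alpha\le\mu$ inliers are farther than $\rho'/2$ from their centers. So at least $n-z'$ points are tight. The points outside $V_0$ are among the $n-z'$ points nearest to $P$, and hence
\begin{equation}\label{eq:tight}
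d(v,P)\le\rho'\ \text{ for all }v\notin V_0,\qquad\qquad\sum_{v\notin V_0}d(v,P)\le\Gamma .
\end{equation}

Step 3 keeps $T$ a net. It also makes $T$ complete, by Lemma~\ref{lem:dense}, because the core of every missing cluster lies in $U$. Let $t$ be a point added in this step. All points of $Q_t$ are farther than $12\rho$ from the net of step 1. Thus $Q_t\subseteq U$, and the coordinator can compute $f_t$ exactly. For the score it uses $\tilde d_v=d(v,f_t)$ if $v\in V_0$. Otherwise it uses $\tilde d_v=\rho'+d(p,f_t)$, where $p$ is the point of $P$ nearest to $v$. Since $d(p,f_t)>8\rho$, \eqref{eq:tight} gives $d(v,f_t)\le\tilde d_v\le d(v,f_t)+2\rho'\le2d(v,f_t)$. The counts from step 2 determine the multiset of these values. So Theorem~\ref{thm:struct} applies.

It remains to check that $S^\circ\in\LL$. Every $f_i$ lies in $P\cup V_0$. Suppose $d(f_i,c_i)>\rho'$. All other refined centers are farther than $13\rho$ from $c_i$, so $d(c_i,P)>\rho'$, and $c_i\in V_0$ by \eqref{eq:tight}. Hence $S^\circ\subseteq P\cup V_0$. By parts 2 and 3 of Theorem~\ref{thm:struct}, it has at most $308\gamma+550\gamma$ points outside $\{f_t:t\in T_0\}$. Case (ii) of Lemma~\ref{lem:select} holds by \eqref{eq:tight}, and we conclude as in \eqref{eq:final}.
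\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First suppose that $\OPT>0$ and a correct guess $\Lambda$ is known. If $z<m/3$, a complete net has exactly $k$ points, so $|\mathcal T|=1$ and Variant B uses $\tO(\gamma^2sk)$ words. This is within both bounds.

Now let $z\ge m/3$, so that $\kappa\ge2$. Algorithm 3 uses $\tO(\gamma^3sk+\gamma z)$ words. Variant B uses $\tO(\gamma^2s\kappa^{O(\gamma)})$ words, since $|\mathcal T|\le(3\kappa+1)^{616\gamma}$. The cheaper of the two proves part 1. Under \eqref{H2} we may also use Variant A, and $s\kappa\le2sk+sz/m$. This proves part 2. All lists have size $n^{O(\gamma)}$, which gives the running time.

Next suppose $\OPT=0$, and take $\Lambda=\rho=0$. Lemma~\ref{lem:stab}(c) holds with $\lambda=0$, so the optimal clusters sit at $k$ distinct locations, and each is its own core. A net is now a set of distinct locations of multiplicity at least $m/2$, so it has at most $k+2z/m$ points. The proof of Lemma~\ref{lem:net} is unchanged. With $h=\kappa$, or with $h=k$ followed by sending $U$, the coordinator learns a set of locations that includes the optimal ones, together with their multiplicities. The $k$ heaviest have value $0$. The cheaper option uses $\tO(sk+\min\{z,sz/m\})$ words.

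Finally, to remove the guess, run the protocol for $\Lambda=0$ and for every $\Lambda=1.1^j\le1.1\,n\Delta$ with $j\ge0$. Abandon a run if it exceeds the stated time or communication, or if a step cannot be carried out. Compute $\val$ exactly for each resulting set, and output the clustering induced by the best one. One of the $O(\log(n\Delta))$ guesses is correct, so with high probability the output costs at most $(1+\alpha)\OPT$. By stability it is $\epsilon$-close.
\end{proof}

\section{Communication Complexity Lower Bounds}\label{sec:lower}

We prove two lower bounds. The first matches part 2 of Theorem~\ref{thm:main}. The second shows that part 2 does not extend to smaller clusters. Both allow public randomness and unlimited computation. We may assume that a protocol respects its communication bound on all inputs, including those that violate its promise, since the coordinator can stop it. We use the following classical result.

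\begin{theorem}[unique disjointness \cite{KS,Razborov}]\label{thm:udisj}
Alice and Bob hold sets $X,Y\subseteq[h]$ with $|X\cap Y|\le1$. Deciding whether the sets intersect, with error bounded by any constant below $1/2$, requires $\Omega(h)$ bits.
\end{theorem}

Call an instance \emph{$m$-simple} if distinct locations are at distance $1$, some $k$ locations hold at least $m$ points each and $N$ points in total, and every other location holds fewer than $m$ points. Such an instance has exactly one partition of cost $0$. It is therefore $(1+\alpha,\epsilon)$-approximation stable for all $\alpha,\epsilon>0$.

\begin{theorem}\label{thm:lb1}
There is a constant $C_0$ such that the following holds for all $s,k\ge2$, $m\ge3$, $N\ge km$, $z\ge C_0m$ and $0<\delta\le m/(2N)$. A protocol that outputs a $\delta$-close clustering of every $m$-simple instance with probability at least $2/3$ uses $\Omega(\min\{z,sz/m\})$ bits. If also $z\ge C_0sk$, it uses $\Omega(sk+\min\{z,sz/m\})$ bits.
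\end{theorem}

Under \eqref{H1} we may take $\delta=\epsilon$, and for $N=km$ the clusters are perfectly balanced. The idea is to hide one cluster among about $z/m$ locations that fall just short of $m$ points. Any one of $\Omega(\min\{s,m\})$ machines might hold the point that completes it, so each of them must solve its own disjointness problem.

\begin{proof}
Let the protocol use $c$ bits. Put $\ell=\lfloor z/m\rfloor$ and $s'=\min\{s-1,m-2\}$.

\emph{A symmetric distribution.} Draw independent uniform bits $b_j$ and $x^i_j$ for $j\in[\ell]$ and $i\in[s']$. Machine $i\le s'$ holds $x_j^i$ points at location $j$. Machine $s$ holds $m-2+b_j-\sum_ix^i_j\ge0$ points there. Machine $s$ also holds $k-1$ further locations with at least $m$ points each and $N-m$ points in total, and enough single points at fresh locations to bring the total to $N+z$. Call this distribution $\mathcal D$. For fixed $i$, put $x_j=x^i_j$ and $y_j=b_j-x_j$. The pairs $(x_j,y_j)$ are independent and uniform on $\{(0,0),(0,1),(1,0),(1,-1)\}$. Location $j$ holds $m-2+x_j+y_j$ points.

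\emph{The reduction.} Let $h=\lfloor\ell/8\rfloor$, and take a unique disjointness instance on $[h]$. Alice and Bob pad their sets from separate ranges, obtaining $X,Y\subseteq[3h]$ with $|X|=|Y|=h$ and the same intersection. They publicly draw $\ell$ independent pairs as above. If $C_0$ is large, then with probability at least $0.99$ each of $(0,0)$, $(0,1)$ and $(1,0)$ occurs at least $h$ times. In that event they delete $h$ pairs of each of these types and insert the $3h$ pairs $(\mathbf 1_X(e),\mathbf 1_Y(e))$, $e\in[3h]$. In any event they then apply a public random permutation. Alice knows all the resulting $x_j$. Bob knows all the $y_j$, and also $\sum_jx_j$.

They pick $i\in[s']$ publicly and uniformly. Alice simulates machine $i$ with bits $x_j$. Bob simulates all other parties. He draws the bits $x_j^{i'}$ for $i'\ne i$ uniformly, gives machine $s$ exactly $m-2+y_j-\sum_{i'\ne i}x^{i'}_j\ge0$ points at location $j$, and adds the other points as in $\mathcal D$. If channel $i$ is about to exceed $20c/s'$ bits, they stop and answer ``intersecting''. Otherwise Bob takes up to two locations $j\in[\ell]$ at which at least $\lfloor m/2\rfloor$ of his points are retained. Using $O(\log\ell)$ bits they test whether $x_j=y_j=1$ at one of these, and answer accordingly.

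If $X\cap Y=\emptyset$, the inserted pairs form the same multiset as the deleted ones. So the instance has distribution $\mathcal D$ and is independent of $i$. Channel $i$ then carries at most $c/s'$ bits in expectation, and the error probability is at most $1/20$.

If $|X\cap Y|=1$ and the insertion took place, exactly one location $j\in[\ell]$ has $m$ points, and the instance is $m$-simple. A $\delta$-close clustering discards at most $\lceil m/2\rceil-1$ inliers and retains equally many outliers. Bob holds $m-1$ points at $j$, so at least $\lfloor m/2\rfloor$ of them are retained. At most one other location in $[\ell]$ has this property. The answer is thus correct with probability at least $0.99\cdot2/3>1/2$.

Theorem~\ref{thm:udisj} gives $c/s'+\log\ell=\Omega(\ell)$. For large $C_0$ it follows that $c=\Omega(s'\ell)=\Omega(\min\{z,sz/m\})$.

\emph{The term $sk$.} Let $z\ge C_0sk$. If $z\ge km$, the bound just proved is already $\Omega(sk)$. So assume $z<km$, and put $w=\lfloor z/(sk)\rfloor$. Take $k$ pairs of locations. Each of the first $s-1$ machines holds $w$ points at each of the $2k$ locations; note that $(s-1)w<m$ and $k(s-1)w\le z$. A uniform string $b\in\{0,1\}^k$ selects one location from each pair. Machine $s$ fills the selected locations to at least $m$ points each and $N$ in total, and adds single points at fresh locations to reach $N+z$. The instance is $m$-simple.

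Each of the first $s-1$ machines guesses $b$ by choosing, in each pair, a location where it retains at least as many points as at the other. For each wrong bit, at least $w$ of its points are wrongly retained or wrongly discarded. A $\delta$-close clustering has fewer than $m$ such points. So on success there are at most $m/w\le2skm/z\le(s-1)k/100$ wrong bits in total, if $C_0\ge400$. By Markov's inequality, at least $80\%$ of these machines then have at most $k/10$ wrong bits and exchange at most $a=10c/(s-1)$ bits. Hence some fixed machine, with some fixed coins, has both properties for more than half of all $b$.

The input of this machine does not depend on $b$. It therefore has fewer than $2^{a+1}$ possible guesses on these executions, and only one if $a<1$. A Hamming ball of radius $k/10$ has at most $2^{k/2}$ strings. Since $k\ge2$, we get $a\ge\max\{1,k/2-2\}$, and so $c=\Omega(sk)$.
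\end{proof}

We turn to clusters that satisfy \eqref{H1} but not \eqref{H2}.

\begin{theorem}\label{thm:lb2}
Let $x\ge1$ be an integer and $0<\alpha\le1/(20000x)$. Let $t$ be a sufficiently large power of two, and let $m\ge t^x/\alpha^2$ be an integer. Put $s=2$, $k=x+2$ and $z=x(t-1)m$. There are $N$ and $\epsilon$ with
\[
m\ge\frac{\epsilon N}{400x\alpha^2}\ge2\Big(1+\frac{22}\alpha\Big)\epsilon N
\]
for which the following holds. A protocol that, with probability at least $2/3$, outputs an $\epsilon$-close clustering of every $(1+\alpha,\epsilon)$-approximation stable instance with clusters of size at least $m$ uses $\Omega(t^x)$ bits.
\end{theorem}

To read this bound, fix $\alpha$, take $m=\lceil t^x/\alpha^2\rceil$, and let $t$ grow. Then $z/m$ and $\kappa$ are $\Theta(t)$, and a word in the construction has $O(\log t)$ bits. For $x=2$ we get $\Omega((z/m)^2)$ with $m\ge\epsilon N/(800\alpha^2)$. So the size condition in part 2 of Theorem~\ref{thm:main} is optimal up to a constant factor. For $x=\lfloor1/(20000\alpha)\rfloor$ we get $\kappa^{\Omega(1/\alpha)}$. So the exponent in part 1 is also optimal up to a constant factor.

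In the construction, a good solution chooses one of $t$ sites from each of $x$ groups. This choice determines which distant points are left over for two further clusters, one held by Alice and one by Bob. For some of the $t^x$ choices, Alice has a center that is slightly better for the leftover points, and likewise for Bob. The optimum uses the one choice for which both have such a center.

\begin{proof}
Let $D=\lfloor1/(40x\alpha)\rfloor\ge500$ and $E=\lceil396x\alpha^2m\rceil\le400x\alpha^2m$. Since $\alpha m\ge2t$, there is a multiple $F$ of $2t$ with $32\alpha m\le F\le33\alpha m$. Put
\[
N=(x+4)m+2xF,\qquad\epsilon=E/N,\qquad\Phi=2(2m-1)+xF(5D-1).
\]
The size conditions in the theorem hold because $2+44/\alpha\le46/\alpha\le1/(400x\alpha^2)$. Using $D-1\ge1/(48x\alpha)$, we also have
\begin{equation}\label{eq:par}
\alpha\Phi<\alpha(4m+5xFD)\le F/4,\qquad E(D-1)\ge F/4,\qquad\Phi+F/4\le9m<2Dm .
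\end{equation}

\emph{The instance.} Let $t=2^r$ and $\Sigma=(\mathbb F_2^r)^x$. Alice and Bob hold sets $X_A,X_B\subseteq\Sigma$. There are three kinds of locations.
\begin{itemize}
\item A \emph{site} $(g,a)$, for $g\in[x]$ and $a\in\mathbb F_2^r$, holds $m$ points.
\item An \emph{element location} $(g,y,b,H)$, for $g\in[x]$, $y\in\mathbb F_2^r$, $b\in\mathbb F_2$ and $H\in\{A,B\}$, holds $F/(2t)$ points, called \emph{elements}. Site $(g,a)$ \emph{covers} them if $\langle a,y\rangle=b$. There are $F$ elements with given $g$ and $H$. A site of group $g$ covers $F/2$ of them, and two distinct sites of group $g$ have exactly $F/4$ of them in common.
\item \emph{Hub} $H\in\{A,B\}$ has a location $(H,\sigma)$ for each $\sigma\in\Sigma$, and $2m$ plain locations. The input has one point at $(H,\sigma)$ for each $\sigma\in X_H$, and one point at each of $2m-|X_H|$ plain locations.
\end{itemize}
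Bob holds hub $B$, and Alice holds everything else. There are $N+z$ points in total.

Distinct locations in the same hub are at distance $1$. A site is at distance $2D$ from the elements it covers. A location in hub $H$ is at distance $3D$ from $(g,y,b,H)$, except that $(H,\sigma)$ is at distance $3D-1$ from it when $(g,\sigma_g)$ does not cover it. All other pairs of distinct locations are at distance $4D$. This is a metric. A triangle with no side of length $1$ has all sides in $[2D,4D]$, and the distances from two locations of one hub to any third location differ by at most $1$. The metric space does not depend on $X_A$ or $X_B$.

\emph{Stability.} Suppose $X_A\cap X_B=\{\sigma^*\}$. Take the centers $(A,\sigma^*)$, $(B,\sigma^*)$ and $(g,\sigma^*_g)$ for $g\in[x]$, and discard the other sites. Then $xF$ elements pay $2D$ and $xF$ elements pay $3D-1$, so the cost is $\Phi$. All clusters have at least $m$ points. Call this the planted clustering. We compare it with an arbitrary clustering in four steps.

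First, suppose the centers are not one point in each hub together with $x$ distinct sites. The number of points at distance less than $2D$ from a center is $2m$ for a hub point, $m$ for a site, and at most $F\le m$ for an element. So at most $(x+3)m+F\le N-m$ points pay less than $2D$. The cost is at least $2Dm>\Phi+F/4$.

From now on the centers have this form. The $N$ points nearest to them are the hubs, the chosen sites and all the elements, because the other sites are at distance $4D$. The cost is thus at least $2(2m-1)$ plus the distances of all elements to their nearest centers.

Second, suppose some group has no chosen site. A group with $j\ge1$ chosen sites has at most $(j+1)F/2$ covered elements. So at most $xF-F/2$ elements are covered in total, and the cost is at least $\Phi+(D-1)F/2\ge\Phi+F/4$.

Third, suppose the chosen sites are $(g,\sigma_g)$, $g\in[x]$, for some $\sigma\ne\sigma^*$. Exactly $xF$ elements are uncovered, and each pays at least $3D-1$. For some hub $H$, the center is not $(H,\sigma)$. If it is plain, then $xF/2$ uncovered elements pay at least $3D$. If it is $(H,\tau)$ with $\tau_g\ne\sigma_g$, the same is true of the $F/4$ elements with label $H$ that are covered by $(g,\tau_g)$ and not by $(g,\sigma_g)$. Again the cost is at least $\Phi+F/4$.

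Finally, suppose the chosen sites are those of $\sigma^*$. Match each cluster with the planted cluster whose center is in the same hub or site. Assigning all planted inliers according to this matching costs at least $\Phi$. A planted inlier that is assigned elsewhere pays at least $D-1$ more. One that is discarded saves at most $3D$, and is replaced by a point that pays $4D$. So the cost is at least $\Phi$ plus $D-1$ for each error.

It follows that the planted clustering is optimal and $\OPT=\Phi$. By \eqref{eq:par}, every clustering that is not $\epsilon$-close to it costs at least $\Phi+F/4>(1+\alpha)\Phi$. The instance is therefore stable.

\emph{The reduction.} Given a unique disjointness instance $X_A,X_B\subseteq\Sigma$, the players run the protocol, with Alice acting as coordinator. In each group she picks a site with the most retained points, which defines some $\sigma\in\Sigma$. They check whether $\sigma\in X_A\cap X_B$ using $O(\log|\Sigma|)$ bits. If the sets are disjoint, the check fails. If they meet in $\sigma^*$, then since $E\le m/2$, an $\epsilon$-close clustering retains more than $m/2$ points at each site of $\sigma^*$ and fewer than $m/2$ at any other site. So $\sigma=\sigma^*$ with probability at least $2/3$. By Theorem~\ref{thm:udisj}, the protocol uses $\Omega(|\Sigma|)=\Omega(t^x)$ bits.
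\end{proof}

\end{document}
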